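# Cost-aware Bayesian Optimization with Noisy Evaluations: A Constant-factor Gittins Index Policy for Independent Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pandora's Box problem is a model of cost-aware Bayesian optimization whose optimal policy is known, but that solution relies on exact evaluations. With noisy or partial evaluations, the model becomes Bayesian ranking and selection with sampling costs, where index policies are no longer optimal. We show that a policy built on a Gittins index remains optimal up to a universal constant. We consider independent boxes, each inspected through its own sequence of signals, with arbitrary integrable priors, arbitrary signal distributions, and costs bounded away from zero. The policy's expected simple regret plus expected cost is at most 90 times that of the Bayesian-optimal policy. Under an expected budget constraint, it comes within a factor $1+\varepsilon$ of the optimal regret while spending $O(\varepsilon^{-2})$ times the budget. These factors do not depend on the number of boxes, the distributions, or the costs. The policy solves only single-box dynamic programs. Arbitrary correlation within independent blocks of $m$ points can be handled at an additional factor of $m$.

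## 1 Introduction

In many applications of Bayesian optimization, one evaluation does not reveal the objective. A simulation is noisy and can be replicated, a model can be scored on more test examples, and a training run can be paused and resumed. Each further step has a cost, and the point returned at the end has usually not been measured exactly.

Xie et al. [24] connected cost-aware Bayesian optimization to the Pandora's Box problem [22]. For independent points and exact evaluations, they showed that the Gittins index policy is Bayesian-optimal under an expected budget, as it is when each sample carries a price. Their results assume both exactness and independence. We remove exactness.

The resulting problem has a long history as Bayesian ranking and selection with sampling costs [7]. Its optimal policy is in general not an index policy [9, 14]. Computing it is NP-hard even when each box has one exact inspection that may be skipped [10]. Existing guarantees are of three main kinds.

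- *Guarantees for the reward.* Constant-factor approximations are known for budgeted learning [12, 13] and for Pandora's Box with optional inspection [3]. The latter also has approximation schemes [2, 10], and there are related results for minimizing a nonnegative price plus costs [5, 21]. Their errors scale with the optimal objective value, which can exceed the optimal regret by any factor.
- *Asymptotic guarantees for regret.* These fix the prior and the number of alternatives and let the budget grow [16, 20].
- *Guarantees for stopping.* One can stop competitively along a given sequence of signals [18]. For exact evaluations, the Gittins stopping rule is never worse in expectation than stopping after the first evaluation [25].

Index methods for noisy and staged evaluation remain an active topic [26, 27]. To our knowledge, no efficient policy was known to be within a constant factor of the Bayesian-optimal regret plus cost uniformly over instances, even for independent Gaussian alternatives.

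**Contributions.** For independent boxes with sequential signals, we (i) give a policy whose regret plus cost is within a factor 90 of optimal for every prior and every price of sampling. We (ii) show that it attains the optimal regret up to $1+\varepsilon$ with $O(\varepsilon^{-2})$ times the expected budget. We (iii) extend the guarantee to independent blocks of correlated points, and to a sharper benchmark that stays bounded as boxes are added. We also (iv) show that the standard way of reducing such problems to Gittins indices loses an unbounded factor in regret.

## 2 Cost-aware Bayesian optimization with noisy evaluations

Let $f:X\to\mathbb R$ be a random function on a finite set, with each $f(x)$ integrable. A policy gathers information, stops almost surely, and returns any point $\hat x\in X$. Its expected simple regret and expected cost are

$$
R(\pi)=\mathbb E\Big[\max_{x\in X}f(x)-f(\hat x)\Big],\qquad C(\pi)=\mathbb E[\text{total cost paid}].
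$$

Following [24], we study two settings. In the *cost-per-sample* setting, a price $\lambda>0$ is given and the goal is to minimize $R+\lambda C$. In the *expected budget-constrained* setting, the goal is to minimize $R$ subject to $C\le B$.

### 2.1 Boxes and signals

The set $X$ is partitioned into boxes $X_1,\dots,X_N$. In the basic case each box is a single point. The $n$-th inspection of box $i$ reveals a signal $y_{i,n}$, taking values in a standard Borel space, and costs $c_{i,n}$. We assume the following throughout.

1. The collections $\omega_i=(f|_{X_i},y_{i,1},y_{i,2},\dots)$ are independent across boxes, with known laws.
2. The cost $c_{i,n}$ is a function of $y_{i,1},\dots,y_{i,n-1}$ and lies in $[c_{\min},\infty]$, for a known $c_{\min}>0$. An infinite cost means that the box cannot be inspected further.

Within a box, rewards and signals may have any joint distribution. The model covers Gaussian and Bernoulli sampling, unknown noise variances, learning curves, and sequences of increasing fidelity. A random cost can be included in the signal and replaced by its conditional mean, which changes no expected total cost.

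Policies are fully adaptive and may be randomized. We write $m_i=\max_{x\in X_i}\mathbb E[f(x)\mid\text{signals seen from box }i]$ for the current value of box $i$, and $c_i$ for the cost of its next inspection.

### 2.2 Committed policies

If a box must be inspected to a prescribed end before it can be returned, a Gittins index policy is optimal [8, 11]. A standard approach is therefore to prescribe such an end for each box [3, 5, 21].

Call a policy *committed* if it chooses in advance, possibly at random, a stopping time for each box's own signals. It never inspects a box past that time, and it returns a box only after reaching that time. Replicating each evaluation a fixed number of times and then applying the index of [24] is an example.

**Proposition 1.** *For every $p\in(0,1/2]$ there are two single-point boxes for which $\inf_\pi\,[R(\pi)+C(\pi)]\le 2p^2$, while every committed policy has $R+C\ge p/2$.*

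The proof is in Appendix A.6. The difficulty is that the right amount of evidence about the best box depends on how close its rivals turn out to be.

## 3 A Gittins index policy for noisy boxes

Our policy $\pi_{\delta,\kappa}$ has parameters $\delta\in(0,1/3)$ and $\kappa>0$. It runs in epochs $k=0,1,2,\dots$ with scales

$$
b_k=c_{\min}(3/2)^{k-1}.
$$

Within epoch $k$, it spends at most $b_k$ on any one box. A box is *complete* when its next inspection would exceed this allowance. Let $\bar m_i$ be the value that box $i$ has, or would have, when complete. Allowances reset at the start of each epoch. Each epoch consists of a search phase followed by a checking phase.

### 3.1 Searching with a quantile Gittins index

Consider an incomplete box whose signals so far are $s$. For a threshold $g$, define

$$
Q(s,g)=\sup_\tau\ \mathbb E\Big[\mathbf 1\{\text{the box is complete at }\tau\text{ and }\bar m\ge g\}-\frac{\delta}{b_k}\,\mathrm{cost}(\tau)\ \Big|\ s\Big].
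$$

The supremum is over stopping rules for this box that make at least one more inspection and do not pass completion. The index of the box is

$$
\alpha(s)=\max\{g:Q(s,g)\ge 0\}.
$$

A complete box has index $\bar m$.

This is a Gittins index with the probability of reaching $g$ in place of the expected improvement over $g$. For an $\mathcal N(\mu,\sigma^2)$ reward with one exact inspection of cost $c\le b_k$, it equals $\mu+\sigma\Phi^{-1}(1-\delta c/b_k)$. This resembles the small-cost limit of the index in [24].

**Search phase.** While no complete box has the largest index, take a box with the largest index, call that index $g$, and inspect the box until it is complete or its index falls below $g$. Let $g_k$ denote the largest index when the phase ends.

### 3.2 Checking the leader and stopping

Let the *leader* $\ell$ be a box with the largest current value. Let $M_i=\max_{x\in X_i}f(x)$, and let $i^*$ be the first index maximizing $M_i$. The posterior regret of stopping now is

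$$
\rho=\mathbb E[M_{i^*}\mid\text{history}]-m_\ell .
$$

Give each box a *share* of this regret:

$$
w_\ell=\rho,\qquad w_j=\mathbb E\big[(M_j-M_\ell)\mathbf 1\{i^*=j\}\mid\text{history}\big]\quad(j\ne\ell).
$$

The shares are nonnegative. Since $m_\ell\le\mathbb E[M_\ell\mid\text{history}]$, they sum to at most $2\rho$.

**Checking phase.** Draw one of the following actions with probability proportional to its weight. After an inspection, recompute the leader and the shares, and draw again.

| Action | Weight |
|---|---|
| Inspect an incomplete box $j$ | $w_j/c_j$ |
| Begin epoch $k+1$ | $\rho/b_k$ |
| Stop and return a point of largest posterior mean | $\kappa$ |

Dividing effort between a leader and its challengers comes from top-two sampling [19, 20]. Stopping at a rate inversely proportional to the current loss comes from stochastic ski rental [6, 18]. Geometrically growing epochs are standard for latency objectives [4].

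### 3.3 Guarantees

**Theorem 2 (cost per sample).** *Under the assumptions of Section 2.1, let $\lambda>0$, $\delta=1/6$ and $\kappa=\lambda/4$. Then*

$$
R(\pi_{\delta,\kappa})+\lambda C(\pi_{\delta,\kappa})\le 90\,\inf_\pi\,[R(\pi)+\lambda C(\pi)].
$$

The price enters only through the weight of stopping. Thus one sampling rule is approximately optimal for all prices at once. Under a budget, almost all of the loss can be moved from the regret to the cost.

**Theorem 3 (expected budget).** *Under the assumptions of Section 2.1, the following hold.*

*(a) Let $r,B>0$ and suppose that some policy has $R\le r$ and $C\le B$. For $\varepsilon\in(0,1]$, take $\delta=\varepsilon/10$ and $\kappa=\delta r/B$. Then*

$$
R(\pi_{\delta,\kappa})\le(1+\varepsilon)\,r,\qquad C(\pi_{\delta,\kappa})\le 340\,B/\varepsilon^2 .
$$

*(b) For any $\delta\le 1/10$ and $\kappa>0$, every policy $\pi$ with $C(\pi)\le\delta^2C(\pi_{\delta,\kappa})$ has $R(\pi)\ge(1-10\delta)\,R(\pi_{\delta,\kappa})$.*

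Part (b) shows that the optimal regret need not be known: one can tune $\kappa$ to the available budget, as $\lambda$ is tuned in [24].

Both theorems are proved in Appendix A by running an arbitrary competitor on the same signals as our policy. At a given moment, the competitor can hold a substantial advantage in only three ways.

1. *It spends more than the current scale.* The scales grow geometrically, so these epochs can be charged to the competitor's cost.
2. *It finds a box that beats our leader.* The search phase makes this unlikely.
3. *It has seen more signals from boxes with large shares.* Then the checking phase is likely to repeat one of its inspections, and each inspection can be repeated only once.

Otherwise its conditional regret is nearly as large as ours.

**Computation.** Suppose that each box is given as an explicit finite tree of signal histories, with finitely supported rewards. Each index is one of the box's possible terminal values, and is found by backward induction in that box alone. By independence, the shares are sums of products of single-box posterior probabilities. The expected number of epochs is $O(\log(2+\rho_0/(\kappa c_{\min})))$, where $\rho_0$ is the initial value of $\rho$; see Appendix A.4. The policy therefore runs in expected polynomial time. For Gaussian sampling with known noise and a fixed cost per sample in each box, the index comes from a stopping problem in the sample count and the posterior mean.

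## 4 Extensions

### 4.1 Correlation within blocks

When a box contains several points, a competitor may wish to choose which of them to evaluate.

**Corollary 4.** *Let $X$ be partitioned into blocks of at most $m$ points, with $f$ independent across blocks and arbitrarily dependent within them. Suppose that evaluating $x$ costs $c(x)>0$ and returns a conditionally independent draw from a distribution determined by $x$ and $f(x)$. Make each block a box by ordering the pairs $(x,n)$, meaning the $n$-th evaluation of $x$, by $n\,c(x)$. Then, against policies that may evaluate any point at any time, Theorem 2 holds with factor $90m$, and Theorem 3(a) holds with $B$ replaced by $mB$ in the choice of $\kappa$ and in the cost bound.*

### 4.2 Many boxes

With very many boxes, most of the regret is unavoidable, and a multiplicative guarantee says little. We now replace $\mathbb E\max f$ by a smaller benchmark. The construction is the two-sided capping of rewards used for optional inspection [9, 21], applied recursively.

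Suppose that each box is a single point with reward $\theta_i$ and allows at most $H$ inspections. Write $m_i(n)$ for its value after $n$ signals. Put $\lambda'=\lambda/5$ and $W_{i,H}=m_i(H)$. For $n=H-1,\dots,0$, with all expectations conditional on the first $n$ signals of box $i$, define $W_{i,n}$ as follows.

- If $\mathbb E(W_{i,n+1}-m_i(n))^+\le\lambda'c_{i,n+1}$, set $W_{i,n}=m_i(n)$.
- Otherwise, let $W_{i,n}$ be $W_{i,n+1}$ clipped to the interval $[a,u]$, where $a<m_i(n)<u$ solve $\mathbb E(a-W_{i,n+1})^+=\mathbb E(W_{i,n+1}-u)^+=\lambda'c_{i,n+1}$.

Let $u_i$ be the upper clipping level at $n=0$, or $m_i(0)$ if the first case applies there. For one exact inspection, this upper level is the index of [24] at price $\lambda'$. Define

$$
\overline U=\mathbb E\max_iW_{i,0},\qquad U(\pi)=\mathbb Ef(\hat x)-\lambda C(\pi),\qquad U^*=\sup_\pi U(\pi).
$$

**Theorem 5.** *For independent single-point boxes with at most $H<\infty$ inspections each, $U^*\le\overline U\le\min(\mathbb E\max f,\ \max_iu_i)$. Let $\hat\pi$ be our policy applied to the rewards $W_{i,0}$, with $\delta=1/6$ and $\kappa=\lambda/5$. Then*

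$$
\overline U-U(\hat\pi)\le 134\,(\overline U-U^*).
$$

For identically distributed boxes, the right side is bounded independently of their number, even when $\mathbb E\max f$ diverges.

## 5 Conclusion

For independent boxes with sequential signals, noisy and partial evaluations can be handled at a universal constant loss in regret plus cost. The policy uses a Gittins index to find a leader, and then inspects boxes in proportion to their share of the remaining regret per unit cost.

Our results do not cover general Gaussian process priors or almost-sure budget constraints. We have not optimized the constants or tested the policy empirically. It remains open whether an efficient policy can match the optimal regret exactly with a constant factor more budget.

## A Theory and calculations

### A.1 Conventions

We run all policies on the same $\omega=(\omega_1,\dots,\omega_N)$, with independent private randomness. Thus every policy that makes the $n$-th inspection of box $i$ pays $c_{i,n}$ and sees $y_{i,n}$.

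A policy's history depends on each box only through the signals revealed from it. This gives two standard facts, which also hold for a policy continuing from a given history.

**(F1)** Given a policy's history at an almost surely finite stopping time, the $\omega_i$ are independent. Each has its conditional law given the signals revealed from that box.

**(F2)** With the policy's randomness and all $\omega_j$, $j\neq i$, held fixed, the number of inspections of box $i$ is a stopping time for that box's signals.

Each epoch contains at most $Nb_k/c_{\min}$ inspections. Since $b_0<c_{\min}$, every box is complete at the start of epoch 0. That epoch makes no inspections, and $g_0=\max_i\bar m_i$.

### A.2 The search phase

Fix an epoch, and write $b=b_k$ and $\eta=\delta/b$.

**Lemma 6.** *The index of an incomplete box is well defined and finite, and $Q(s,g)\ge0$ if and only if $g\le\alpha(s)$. The supremum defining $Q(s,g)$ is attained by inspecting once, and then continuing until the box is complete or its index is below $g$.*

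*Proof.* Let $V(s,g)=\mathbf 1\{\bar m\ge g\}$ at complete states, and $V(s,g)=\max(0,Q(s,g))$ at the others. The horizon is finite, so backward induction gives

$$
Q(s,g)=-\eta\,c(s)+\mathbb E[V(s',g)\mid s],
$$

where $c(s)$ is the next cost and $s'$ is the next state. It also shows that continuing exactly when $Q\ge0$ is optimal after the first inspection. By the same induction and dominated convergence, $Q(s,\cdot)$ is nonincreasing and left-continuous.

Completing the box costs at most $b$, and every admissible rule pays at least $c_{\min}$. Hence

$$
\mathbb P(\bar m\ge g\mid s)-\delta\ \le\ Q(s,g)\ \le\ \mathbb P(\bar m\ge g\mid s)-\eta\,c_{\min}.
$$

So $Q(s,g)$ is positive for very negative $g$ and negative for large $g$. The set $\{g:Q(s,g)\ge0\}$ is therefore a closed half-line with a finite endpoint. ∎

**Lemma 7.** *(a) Given the history at the start of the epoch, the expected cost of the search phase is at most $b/\delta$.*

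*(b) Continue from the end of the search phase with any policy that never inspects a complete box and spends at most $2b$. The conditional probability that it completes a box with $\bar m_i>g_k$ is at most $2\delta$.*

*Proof.* (a) Call one pass through the search loop an *attempt*. An attempt starting at index $g$ *succeeds* if it completes its box with $\bar m\ge g$. By Lemma 6, its conditional probability of success is at least $\eta$ times its conditional expected cost. All other boxes have index at most $g$, so a success ends the phase. There is thus at most one success. Summing over attempts gives $\eta\,\mathbb E[\text{cost}]\le1$.

(b) At the end of the phase, every incomplete box has $Q(s,g)<0$ for all $g>g_k$. By (F2), the probability that the continuation completes box $i$ with $\bar m_i\ge g$ is at most $\eta$ times its expected spending on box $i$. Let $g\downarrow g_k$ and sum over the boxes. The result is at most $2b\eta=2\delta$. ∎

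### A.3 Comparison with an arbitrary policy

Fix a policy $\pi$ with $C(\pi)<\infty$. Let $C^\pi$ be its realized total cost, $x^\pi$ its returned point, and $I$ the box containing $x^\pi$. Let

$$
\Delta=\max f-f(x^\pi)\ge0 .
$$

Let $A_k$ be the event that our policy reaches epoch $k$. On $A_k$, define

$$
E_k=\{C^\pi\le b_k\ \text{ and }\ \bar m_I\le g_k\}.
$$

This event is determined by $\omega$, the randomness of $\pi$, and our history at the end of the $k$-th search phase.

We will use one observation repeatedly. As long as $\pi$ has spent at most $b_k$ in total, it has not gone past the epoch-$k$ completion point of any box.

**Lemma 8.** *For every $k\ge0$,*

$$
\mathbb P(A_k\setminus E_k)\le\mathbb P(C^\pi>b_k)+2\delta\,\mathbb P(A_k)\,\mathbf 1\{k\ge1\}.
$$

*Proof.* It suffices to bound the probability of $A_k\cap\{C^\pi\le b_k,\ \bar m_I>g_k\}$. For $k=0$ this event is empty.

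For $k\ge1$, continue from the end of the search phase as follows. Simulate $\pi$ from its beginning, using recorded signals where available and making new inspections otherwise. Abort just before the total cost of $\pi$ would exceed $b_k$. If $\pi$ finishes without aborting, complete box $I$.

This continuation never inspects a complete box, and it spends at most $2b_k$. Boxes that were already complete have $\bar m_i\le g_k$. So on the event in question, the continuation completes a box with $\bar m_I>g_k$. Apply Lemma 7(b). ∎

The next lemma is the central comparison. At a draw of our checking phase, let $\mathcal F$ be our history before the draw. Let $J$ be the set of boxes that $\pi$, over its whole run, inspects more times than we have so far.

**Lemma 9.** *At any draw in epoch $k$,*

$$
\mathbb E[\Delta\mid\mathcal F]\ \ge\ \mathbb E\Big[\rho\,\mathbf 1_{E_k}-\mathbf 1\{C^\pi\le b_k\}\sum_{j\in J}w_j\ \Big|\ \mathcal F\Big].
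$$

*Proof.* Enlarge $\mathcal F$ to $\mathcal G$ by revealing the entire run of $\pi$ and then, if $C^\pi\le b_k$ and $I\in J$, completing box $I$. This is the history of a valid policy, so (F1) applies to it. Only boxes in $J$ have received new signals. The event

$$
E'=\{C^\pi\le b_k\}\cap\big(\{I\notin J\}\cup\{\bar m_I\le g_k\}\big)
$$

is $\mathcal G$-measurable and contains $E_k$. It suffices to prove

$$
\mathbb E[\Delta\mid\mathcal G]\ \ge\ \rho\,\mathbf 1_{E'}-\mathbf 1\{C^\pi\le b_k\}\sum_{j\in J}w_j. \tag{1}
$$

The left side is nonnegative. The right side is nonpositive outside $E'$. It is also nonpositive on $E'\cap\{\ell\in J\}$, because $w_\ell=\rho$. So consider $E'\cap\{\ell\notin J\}$.

We first show that

$$
\mathbb E[f(x^\pi)\mid\mathcal G]\le m_\ell, \tag{2}
$$

where $m_\ell$ is computed from $\mathcal F$. If $I\notin J$, the posterior of box $I$ is unchanged, so the left side is at most $m_I\le m_\ell$. If $I\in J$, box $I$ is exactly complete under $\mathcal G$, so the left side is at most $\bar m_I\le g_k$. The box that ended the search phase has value $g_k$ and has not been inspected since. Hence $g_k\le m_\ell$, which proves (2).

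Next, every fixed set $S$ with $\ell\notin S$ satisfies the pointwise inequality

$$
M_{i^*}-\max_{j\notin S}M_j\ \le\ \sum_{j\in S}(M_j-M_\ell)\mathbf 1\{i^*=j\}.
$$

Taking expectations gives

$$
\mathbb E\Big[\max_{j\notin S}M_j\ \Big|\ \mathcal F\Big]\ \ge\ m_\ell+\rho-\sum_{j\in S}w_j .
$$

On the $\mathcal G$-measurable event $\{J=S\}$, fact (F1) shows that the boxes outside $S$ have the same joint posterior under $\mathcal G$ as under $\mathcal F$. Therefore

$$
\mathbb E[\max f\mid\mathcal G]\ \ge\ m_\ell+\rho-\sum_{j\in J}w_j .
$$

Subtracting (2) proves (1). ∎

### A.4 The trade-off between regret and cost

**Proposition 10.** *For $\delta\in(0,1/3)$ and $\kappa>0$, the policy $\pi_{\delta,\kappa}$ stops almost surely. For every policy $\pi$,*

$$
R(\pi_{\delta,\kappa})\le\frac{R(\pi)+4\kappa\,C(\pi)}{1-3\delta},\qquad C(\pi_{\delta,\kappa})\le\Big(2+\frac{3}{2\delta}\Big)\frac{R(\pi_{\delta,\kappa})}{\kappa}.
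$$

*Proof.* We may assume $C(\pi)<\infty$. Index the draws of the checking phases by $t$. Let $Z_t$ be the total weight at draw $t$, and add a subscript $t$ to $\rho$, $w_j$ and $J$. Sums over $t$ range over the draws that occur.

Each draw uses fresh randomness. Its probabilities are therefore the weights divided by $Z_t$, even conditionally on $\omega$ and the randomness of $\pi$. Define

$$
T_k=\mathbb E\sum_{t\text{ in epoch }k}\frac{\rho_t}{Z_t},\qquad S_K=\sum_{k\le K}T_k .
$$

*Step 1: our policy.* The next epoch begins with probability $\rho_t/(b_kZ_t)$, so

$$
T_k=b_k\,\mathbb P(A_{k+1}). \tag{3}
$$

In particular, $S_K$ is finite, and $b_k\mathbb P(A_k)=\tfrac32T_{k-1}$ for $k\ge1$.

The policy stops with probability $\kappa/Z_t$, and then has conditional regret $\rho_t$. Stopping in epoch $k$ thus contributes $\kappa T_k$ to its expected regret.

The conditional expected cost of draw $t$ is at most $\sum_jw_{j,t}/Z_t\le2\rho_t/Z_t$. The checking phase of epoch $k$ therefore costs at most $2T_k$ in expectation. By Lemma 7(a), the search phase of epoch $k\ge1$ costs at most $b_k\mathbb P(A_k)/\delta=3T_{k-1}/(2\delta)$ in expectation.

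*Step 2: the competitor.* Our policy stops at most once, and $\Delta\ge0$. With sums restricted to epochs $k\le K$, this gives

$$
R(\pi)\ \ge\ \mathbb E\sum_t\Delta\,\mathbf 1\{\text{stop at }t\}=\kappa\,\mathbb E\sum_t\frac{\Delta}{Z_t}.
$$

Since $Z_t$ is determined by our history, Lemma 9 yields

$$
R(\pi)\ge\kappa\,(S_K-L_1-L_2), \tag{4}
$$

where

$$
L_1=\sum_{k\le K}\mathbb E\sum_{t\text{ in epoch }k}\frac{\rho_t}{Z_t}\mathbf 1_{E_k^c},\qquad
L_2=\sum_{k\le K}\mathbb E\sum_{t\text{ in epoch }k}\mathbf 1\{C^\pi\le b_k\}\sum_{j\in J_t}\frac{w_{j,t}}{Z_t}.
$$

*Step 3: bounding $L_1$.* The event $E_k$ does not depend on the draws of epoch $k$. As in (3), the $k$-th term of $L_1$ therefore equals $b_k\mathbb P(A_{k+1}\setminus E_k)$, which is at most $b_k\mathbb P(A_k\setminus E_k)$. Summing a geometric series gives $\sum_kb_k\mathbf 1\{C^\pi>b_k\}\le3C^\pi$. By Lemma 8,

$$
L_1\le3C(\pi)+2\delta\sum_{1\le k\le K}b_k\mathbb P(A_k)\le3C(\pi)+3\delta S_K .
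$$

*Step 4: bounding $L_2$.* If $C^\pi\le b_k$, every box $j\in J_t$ is incomplete. We then inspect it with probability $w_{j,t}/(c_jZ_t)$ and pay $c_j$. Thus $L_2$ is at most our expected spending on checking inspections of boxes in $J_t$. By the definition of $J_t$, the policy $\pi$ also makes each of these inspections, at the same cost. We make each inspection at most once, so $L_2\le C(\pi)$.

*Step 5: conclusion.* Substituting these bounds in (4) gives

$$
\kappa(1-3\delta)S_K\le R(\pi)+4\kappa\,C(\pi)\qquad\text{for all }K .
$$

Taking $\pi$ to stop immediately shows that $S=\lim_KS_K$ is finite. By (3), $\mathbb P(A_k)\to0$, so our policy stops almost surely. Step 1 now gives $R(\pi_{\delta,\kappa})=\kappa S$ and $C(\pi_{\delta,\kappa})\le(2+3/(2\delta))S$. Both claims follow. ∎

Our policy returns a point of largest posterior mean, so its regret is at most $\rho_0$. By (3), $\mathbb P(A_{k+1})\le\rho_0/(\kappa b_k)$. This gives the bound on the number of epochs stated in Section 3.3.

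In the next two proofs, $R$ and $C$ without an argument refer to $\pi_{\delta,\kappa}$.

*Proof of Theorem 2.* Proposition 10 gives $R\le2[R(\pi)+\lambda C(\pi)]$ for every $\pi$, and $\lambda C\le44R$. Hence $R+\lambda C\le45R\le90[R(\pi)+\lambda C(\pi)]$. ∎

*Proof of Theorem 3.* (a) Since $\delta=\varepsilon/10\le1/10$, Proposition 10 gives

$$
R\le\frac{1+4\delta}{1-3\delta}\,r\le(1+\varepsilon)r,\qquad
C\le\Big(2+\frac{15}{\varepsilon}\Big)\frac{10(1+\varepsilon)B}{\varepsilon}\le\frac{340B}{\varepsilon^2}.
$$

(b) The second inequality of Proposition 10 gives

$$
4\kappa\,C(\pi)\le4\kappa\delta^2C\le(8\delta^2+6\delta)R\le7\delta R .
$$

The first inequality then gives $R(\pi)\ge(1-3\delta)R-7\delta R$. ∎

### A.5 Proofs of the extensions

*Proof of Corollary 4.* Let $\pi$ be an unrestricted policy. We simulate it in the box model. When it requests the $n$-th evaluation of $x$, advance the sequence of that block through $(x,n)$, unless this has already been done.

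If $\pi$ spends $v$ on a block in total, every pair that it requests there has $n\,c(x)\le v$. The same is then true of every pair that the simulation evaluates. The simulation thus spends at most $v$ on each of the block's at most $m$ points. It has the same regret as $\pi$ and at most $m$ times the cost. Apply Theorems 2 and 3(a). ∎

*Proof of Theorem 5.* Write $\mathbb E_n$ for expectation given the first $n$ signals of box $i$. By backward induction, the construction gives

$$
\mathbb E_nW_{i,n}=m_i(n),\qquad \mathbb E_n(W_{i,n+1}-W_{i,n})^{\pm}\le\lambda'c_{i,n+1}. \tag{5}
$$

Let a policy $\pi$ inspect box $i$ exactly $n_i$ times and return box $I$. By (F1) and (5), $\mathbb E\theta_I=\mathbb EW_{I,n_I}$. Telescoping gives, for either sign,

$$
\pm(W_{I,n_I}-W_{I,0})\le\sum_i\sum_n\mathbf 1\{n_i>n\}\,(W_{i,n+1}-W_{i,n})^{\pm}.
$$

By (F2) and (5), the right side has expectation at most $\lambda'C(\pi)$. Hence

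$$
|\mathbb E\theta_I-\mathbb EW_{I,0}|\le\lambda'C(\pi). \tag{6}
$$

This is a two-sided form of the amortization argument of [15].

Inequality (6) implies $U^*\le\overline U$. Since $W_{i,0}\le u_i$, we also have $\overline U\le\max_iu_i$.

To show $\overline U\le\mathbb E\max f$, we check that $\mathbb E_n\max(W_{i,n},g)\le\mathbb E_n\max(W_{i,n+1},g)$ for every real $g$. If $W_{i,n}=m_i(n)$, this is Jensen's inequality. In the clipped case, it holds pointwise for $g\ge a$. For $g<a$, the left side is $m_i(n)=\mathbb E_nW_{i,n+1}$, so it holds again. Iterating, and applying Jensen's inequality at $n=H$, gives $\mathbb E\max(W_{i,0},g)\le\mathbb E\max(\theta_i,g)$. By independence, we can now replace $W_{i,0}$ by $\theta_i$ one box at a time without decreasing the expected maximum.

Finally, let $R_W(\pi)=\overline U-\mathbb EW_{I,0}$ be the regret for the rewards $W_{i,0}$. These rewards satisfy the assumptions of Section 2.1. Proposition 10 and (6) give

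$$
R_W(\hat\pi)\le2\Big[R_W(\pi)+\tfrac45\lambda C(\pi)\Big]\le2\,[\overline U-U(\pi)],\qquad \lambda C(\hat\pi)\le55\,R_W(\hat\pi).
$$

Applying (6) to $\hat\pi$ yields

$$
\overline U-U(\hat\pi)\le R_W(\hat\pi)+\tfrac65\lambda C(\hat\pi)\le67\,R_W(\hat\pi)\le134\,[\overline U-U(\pi)].
$$

Take the supremum of $U(\pi)$ over $\pi$. ∎

### A.6 Relationship with earlier approaches

*Proof of Proposition 1.* Each box allows one exact inspection. Box 1 has reward $\pm1$ with equal probabilities and cost $p$. Box 2 has reward $0$ with probability $p$, reward $-2$ otherwise, and cost $p^2$.

Consider inspecting box 2, and then inspecting box 1 only if box 2 has reward $0$. This identifies the better box and has expected cost $2p^2$.

For a committed policy, condition on its chosen stopping time for box 1, which is either 0 or 1.

- If it is 0, box 1 is never inspected. When box 2 has reward $0$, either choice has expected regret $1/2$. So $R\ge p/2$.
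- If it is 1, consider the event that box 2 has reward $-2$. The policy either pays $p$ to inspect box 1, or returns box 2 with regret at least 1. So $R+C\ge p(1-p)\ge p/2$. ∎

We close by comparing our argument with the nearest earlier ones.

1. *Index-based upper bounds.* Analyses of committed policies often compare against Whittle's bound [23], which here is $\overline U$ computed with $\lambda'=\lambda$. This bound is too loose to give Theorem 2. For $p\le1/4$, let $\theta_1=0$ with probability $p$ and $2$ otherwise. Let $\theta_2=1$ with probability $p$ and $-1$ otherwise. Give each box one exact inspection with $\lambda c=p^2$. Returning box 1 at once has regret $p^2$, and any inspection costs as much, so the optimum is $p^2$. Clipping raises the low value of box 1 to $p$ and lowers the high value of box 2 to $1-p$. Thus $\mathbb E\max f-\overline U=2p^3$. Lemma 9 avoids this loss by comparing with the competitor directly.

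2. *Stopping rules.* Ma and Tzamos [18] give competitive stopping rules when the sequence of signals is fixed, and our stopping weight follows their idea. Here the sequence must also be chosen, against a competitor that chooses its own adaptively. Lemmas 7 and 9, and Step 4 of Proposition 10, supply that comparison.

3. *Myopic acquisition functions.* Probability of improvement [17] and improvement per unit cost are classical criteria, and maximizing the latter can be arbitrarily suboptimal [1]. Our search index looks ahead within one box. Our checking phase samples in proportion to its scores rather than maximizing them, which is what makes the charging in Step 4 possible.
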